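# Discovering Correlated Sets with Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized total correlation scores a set of categorical attributes on a scale from 0 to 1. A method that searches a sample for the top set is judged by its regret, the true score it gives up. We ask how small the regret can be made without assumptions on the form of the dependence. Suppose that the attributes have bounded domains and entropies bounded away from zero, and that their joint domain has $K$ cells. We show that, for every $\varepsilon\le 1/4$, regret $\varepsilon$ takes $K^{1-2\varepsilon}$ samples, up to logarithmic factors.

The plug-in estimator and the three corrected-for-chance estimators of Mandros, Boley and Vreeken all need $K^{1-\varepsilon-o(1)}$ samples. Our optimal procedure returns either the best small set or a deliberately enlarged version of the plug-in's top set. For uniform marginals we also determine the optimal expected regret to first order. It is a quarter of the regret that those estimators can incur.

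## I. Introduction

A table with a few dozen categorical attributes usually has far fewer rows than its joint domain has cells. Small sets of attributes are then well sampled, while large sets look correlated whether they are or not. A method that searches for the most correlated set must decide how far to trust the large ones.

Mandros, Boley and Vreeken [1] study this task for **normalized total correlation**, a rescaled form of Watanabe's measure [2]. They subtract a correction for chance from the plug-in estimate, and evaluate the outcome by its **regret**: the best true score minus the true score of the set returned. On randomly drawn distributions, their estimators have much smaller regret than the plug-in. A conservative estimator, however, also discards large sets whose correlation is real. What is the best possible compromise between these two errors?

We answer this question in the worst case. Write the sample size as $n\approx K^{\rho}$, where $K$ is the size of the joint domain. Omitting terms that vanish as the number of attributes grows, we

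i) give a procedure with regret at most $(1-\rho)/2$, with high probability, whenever $\rho\ge 1/2$ (Theorem 1);

ii) give a randomized procedure with expected regret at most $(1-\rho)/4+O((1-\rho)^2)$ for uniform marginals (Theorem 2);

iii) prove that no procedure improves on the constants $1/2$ and $1/4$ (Theorem 3); and

iv) show that all four estimators compared in [1] can incur regret $1-\rho$ (Theorem 4).

The closest earlier results concern the entropy of a single distribution. Estimating it to constant additive error takes $\Theta(K/\log K)$ samples [3]–[5]. For polynomially smaller samples, Batu et al. [6] and Brautbar and Samorodnitsky [7] give multiplicative approximations, and Valiant [8] proves essentially matching lower bounds. These techniques confine each score to an interval of length about $1-\rho$, and that length cannot be reduced. The usual argument, which bounds regret by twice the uniform estimation error, therefore stops at $1-\rho$ for every estimator. We get past it by relating the errors made on overlapping sets.

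That selection can be cheaper than estimation is also known for Chow–Liu trees [9], where the saving is in the dependence on the accuracy. Our enlargement step is a penalized submodular optimization of the kind used in principal partitions [10] and info-clustering [11]. Our lower bound uses moment matching in the manner of [4], [8].

Sec. II defines the problem and Sec. III describes the error of the plug-in. Sec. IV presents the two procedures. Sec. V proves their optimality and evaluates the existing estimators, and Sec. VI concludes.

## II. Problem Definition

Fix an integer $S\ge2$ and a number $h\in(0,1]$. All logarithms and entropies are in base $S$. We observe $n$ i.i.d. samples of attributes $\mathcal I=\{X_1,\dots,X_d\}$ with values in $\mathbb Z_S$, so $K=S^d$. The joint distribution $p$ is arbitrary, except that $H(X_i)\ge h$ for all $i$. Some such condition is necessary, since otherwise all observed columns could be constant.

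For $\mathcal X\subseteq\mathcal I$, the **total correlation** and its normalization are
$$
W(\mathcal X)=\sum_{X\in\mathcal X}H(X)-H(\mathcal X),\qquad
w(\mathcal X)=\frac{W(\mathcal X)}{\sum_{X\in\mathcal X}H(X)-\max_{X\in\mathcal X}H(X)} .
$$
The score $w\in[0,1]$ is defined for $|\mathcal X|\ge2$. Recall that $H$ is monotone and submodular, and that $W$ is monotone and additive over independent blocks of attributes. Hats denote plug-in quantities, and we put
$$
\omega(\mathcal X)=\sum_{X\in\mathcal X}\hat H(X).
$$

A **procedure** maps the sample, possibly at random, to a set $\hat{\mathcal X}$ of at least two attributes. Its regret is $w(\mathcal X^*)-w(\hat{\mathcal X})$, where $\mathcal X^*$ maximizes $w$. The **sample complexity** $n^*(\varepsilon)$ is the least $n$ for which some procedure has regret at most $\varepsilon$ with probability at least $2/3$, for every admissible $p$.

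Throughout,
$$
m=\lfloor\log n\rfloor,\qquad \rho=m/d,\qquad \delta=1-\rho,\qquad \gamma=\delta/2 .
$$
A set is **small** if it has at most $m$ attributes, and **large** otherwise. We let $d\to\infty$ with $\rho_0\le\rho<1$, where $\rho_0>0$ is an arbitrary constant. Implied constants may depend on $S,h,\rho_0$, but not on $p$. We write $x\lesssim y$ for $x\le y+O(1/d)$, "w.h.p." for "with probability $1-O(1/d)$", and $t^+$ for $\max\{t,0\}$.

## III. Visible and Hidden Entropy

Let $\imath_{\mathcal X}=-\log p_{\mathcal X}(x)$ be the surprisal on $\mathcal X$ of a random row $x\sim p$. We split $H(\mathcal X)=\mathbb E\,\imath_{\mathcal X}$ into a **visible entropy** and a **hidden entropy**,
$$
G(\mathcal X)=\mathbb E\min\{\imath_{\mathcal X},m\},\qquad
B(\mathcal X)=\mathbb E(\imath_{\mathcal X}-m)^+ .
$$
The plug-in measures the visible part. The following lemma makes this precise, using standard arguments (cf. [7], [12], [13]).

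**Lemma 1.** *W.h.p., the following hold for all $\mathcal X\subseteq\mathcal I$.*

*a) $\hat H(\mathcal X)=G(\mathcal X)+O(1)$.*

*b) If $2\le|\mathcal X|\le m$, then $\hat w(\mathcal X)=w(\mathcal X)+O(1/d)$.*

*c) If $\mathcal X$ is large, then*
$$
1-\hat w(\mathcal X)=\frac{\hat H(\mathcal X)}{\omega(\mathcal X)}+O(1/d),\qquad
1-w(\mathcal X)=\frac{\hat H(\mathcal X)+B(\mathcal X)}{\omega(\mathcal X)}+O(1/d).
$$

*Proof.* Changing one row changes $\hat H(\mathcal X)$ by $O(\log n/n)$. Since $n$ is exponential in $d$, McDiarmid's inequality and a union bound give, w.h.p.,
$$
|\hat H(\mathcal X)-\mathbb E\hat H(\mathcal X)|\le n^{-1/3}\quad\text{for all }\mathcal X. \tag{1}
$$

a) Let $x$ be the first row, and let $N$ count the other rows that agree with it on $\mathcal X$. Then $\mathbb E\hat H(\mathcal X)=\mathbb E\log\frac n{1+N}$. Given $x$, the variable $N$ is binomial with parameters $n-1$ and $p_{\mathcal X}(x)$, so $\mathbb E[\frac1{1+N}\mid x]\le\min\{1,\frac1{np_{\mathcal X}(x)}\}$. Jensen's inequality, applied in both directions, yields
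$$
\mathbb E\log\frac{n}{1+np_{\mathcal X}(x)}\ \le\ \mathbb E\hat H(\mathcal X)\ \le\ \mathbb E\min\{\imath_{\mathcal X},\log n\}. \tag{2}
$$
Both bounds equal $G(\mathcal X)+O(1)$.

b) By (2) and Jensen's inequality,
$$
0\le H(\mathcal X)-\mathbb E\hat H(\mathcal X)\le\log(1+S^{|\mathcal X|}/n).
$$
In particular, all marginal entropies are estimated to within $O(n^{-1/3})$. A set of size $j\in[2,m]$ has normalizer at least $h(j-1)$. The error in its score is therefore $O(S^{j-m}/(j-1)+n^{-1/3})$, and $S^{j-m}/(j-1)\le1/(m-1)$.

c) For large sets $\omega(\mathcal X)=\Theta(d)$, whereas the maximum in the normalizer is at most 1. The claim follows from a) and $H=G+B$. ∎

Up to lower-order terms, the plug-in thus overestimates the score of a large set by $B/\omega$. The next lemma shows that the hidden entropies of different sets constrain each other.

**Lemma 2.** *The function $B$ is nonnegative and monotone. Moreover, for $\mathcal X,\mathcal Z\subseteq\mathcal V$:*

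*a) if $s\le m$ and $|\mathcal V\setminus\mathcal X|,|\mathcal V\setminus\mathcal Z|\le s$, then $B(\mathcal V)\le B(\mathcal Z)+\frac sm G(\mathcal X)+2$;*

*b) if $|\mathcal X|\ge m$ and $|\mathcal V|\le 2m$, then $B(\mathcal V)\le\frac{|\mathcal V|-m}{m}G(\mathcal X)+3$.*

*Proof.* Monotonicity follows from $\imath_{\mathcal Z}\le\imath_{\mathcal V}$. Suppose that $|\mathcal V\setminus\mathcal Z|\le s$. Summing over the support of $p_{\mathcal V}$ gives $\mathbb E\,S^{\imath_{\mathcal V}-\imath_{\mathcal Z}}\le S^s$. As $t^+\le S^t$, we obtain
$$
\mathbb E(\imath_{\mathcal V}-s-\imath_{\mathcal Z})^+\le1. \tag{3}
$$

a) For all real $t$,
$$
(t-m)^+\le(t-s-m)^++\tfrac sm\min\{(t-s)^+,m\}.
$$
This is trivial for $t\le m$ and is an equality for $t\ge m+s$. In between, both sides are affine because $s\le m$. Substitute $t=\imath_{\mathcal V}$ and take expectations. Both terms on the right are nondecreasing 1-Lipschitz functions of $t-s$. By (3), we may replace $\imath_{\mathcal V}-s$ by $\imath_{\mathcal Z}$ in the first and by $\imath_{\mathcal X}$ in the second, at a cost of at most 1 each.

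b) Inequality (3) with $\mathcal Z=\emptyset$ and $s=m$ shows that small sets have hidden entropy at most 1. Now apply a) with $s=|\mathcal V|-m$ and any $\mathcal Z\subseteq\mathcal V$ of size $m$. ∎

## IV. Optimization

In this section $\rho\ge1/2$. Then $2^d\le n^2$, so all maximizations below can be carried out exhaustively in time polynomial in the sample size.

### A. Regret with high probability

There are two obvious candidates. The best small set $\mathcal A$ has an accurately known score, and the plug-in's top set $\mathcal Y$ has an optimistic one. If their estimates differ by at most $\gamma$, then $\mathcal A$ is good enough. Otherwise we enlarge $\mathcal Y$ until it contains the useful part of every serious competitor. Since $W$ is monotone, the enlarged set inherits whichever of these correlations are real.

> **Algorithm 1: Pad**
>
> 1. Let $\mathcal A$ maximize $\hat w$ over small sets, and let $\mathcal Y$ maximize $\hat w$ over all sets.
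> 2. If $\hat w(\mathcal Y)\le\hat w(\mathcal A)+\gamma$, return $\mathcal A$.
> 3. Put $\tau=\max\{\hat w(\mathcal Y)-\gamma,\ \gamma\}$.
> 4. Return a set $\mathcal U$ that maximizes $\hat W(\mathcal U)-\tau\,\omega(\mathcal U)$ subject to $\mathcal U\supseteq\mathcal Y$.

**Theorem 1.** *If $\rho\ge1/2$, then w.h.p. the regret of Pad is at most $(1-\rho)/2+O(1/d)$.*

*Proof.* Assume the conclusions of Lemma 1. They imply $w\lesssim\hat w$ for all sets. If the algorithm stops in line 2, then
$$
w(\mathcal X^*)\lesssim\hat w(\mathcal Y)\le\hat w(\mathcal A)+\gamma\lesssim w(\mathcal A)+\gamma .
$$

Suppose it continues, so that $\mathcal Y$ is large. Define
$$
r(\mathcal X)=\frac{\hat H(\mathcal X)}{\omega(\mathcal X)},\qquad r_0=1-\hat w(\mathcal Y),\qquad a=1-\tau=\min\{r_0+\gamma,\,1-\gamma\}.
$$
Since $\hat w(\mathcal Y)>\gamma$, we have $a\ge r_0$. Singletons have $r=1$, and larger sets have $r\ge1-\hat w$. Hence, for nonempty sets,
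$$
r(\mathcal X)\ge r_0\ \text{ always},\qquad r(\mathcal X)\ge r_0+\gamma\ge a\ \text{ if $\mathcal X$ is small}. \tag{4}
$$
In a large set $\mathcal X$, the $m$ attributes of highest empirical entropy carry at least an $m/|\mathcal X|$ share of $\omega(\mathcal X)$. Applying (4) to them and using monotonicity of $\hat H$ gives
$$
r(\mathcal X)\,|\mathcal X|\ge(r_0+\gamma)\,m. \tag{5}
$$
Finally, $\mathcal U$ minimizes the submodular function $f=\hat H-a\omega$ over the supersets of $\mathcal Y$. From $f(\mathcal U)\le f(\mathcal Y)$ and $r(\mathcal Y)\lesssim r_0$ we get
$$
\hat H(\mathcal U)\le a\,\omega(\mathcal U)-(a-r_0)\,\omega(\mathcal Y)+O(1). \tag{6}
$$

*Step 1: $w(\mathcal U)\gtrsim\tau-\gamma$.* This is trivial if $\tau=\gamma$. Otherwise $a-r_0=\gamma$ and $r_0<\rho$. Lemma 2b then gives
$$
B(\mathcal U)\le\frac\delta\rho\, r_0\,\omega(\mathcal Y)+O(1)\le2\gamma\,\omega(\mathcal Y)+O(1).
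$$
Adding (6) and using $\omega(\mathcal Y)\le\omega(\mathcal U)$, we obtain $\hat H(\mathcal U)+B(\mathcal U)\le(a+\gamma)\,\omega(\mathcal U)+O(1)$. The claim follows from Lemma 1c.

*Step 2: it suffices to compete with the large subsets of $\mathcal U$.* By Step 1, we are done if $w(\mathcal X^*)\lesssim\tau$. This covers the case that $\mathcal X^*$ is small, because $\hat w(\mathcal A)\le\tau$. Assume therefore that $\mathcal X^*$ is large and $w(\mathcal X^*)>\tau$, and put $\mathcal Z=\mathcal X^*\cap\mathcal U$. Submodularity and the choice of $\mathcal U$ give
$$
f(\mathcal Z)\le f(\mathcal X^*)+f(\mathcal U)-f(\mathcal X^*\cup\mathcal U)\le f(\mathcal X^*).
$$
Since $B$ is monotone, Lemma 1c implies
$$
f(\mathcal Z)+B(\mathcal Z)\le-(w(\mathcal X^*)-\tau)\,\omega(\mathcal X^*)+O(1).
$$
If $\mathcal Z$ is small, the left side is nonnegative by (4). Then $w(\mathcal X^*)\lesssim\tau$ and we are done. If $\mathcal Z$ is large, the left side equals $-(w(\mathcal Z)-\tau)\,\omega(\mathcal Z)+O(1)$. As $\omega(\mathcal Z)\le\omega(\mathcal X^*)$, it follows that $w(\mathcal Z)\gtrsim w(\mathcal X^*)$.

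*Step 3: $w(\mathcal Z)\lesssim w(\mathcal U)+\gamma$ for every large $\mathcal Z\subseteq\mathcal U$.* Put
$$
r_1=\max\{r(\mathcal Y),r(\mathcal Z)\},\qquad
\kappa=\frac{\min\{\omega(\mathcal Y),\omega(\mathcal Z)\}}{\omega(\mathcal U)}\le1,\qquad
s=d-\min\{|\mathcal Y|,|\mathcal Z|\}\le m .
$$
By (4) we have $r_0\le r_1\lesssim r(\mathcal Z)$. By (5) we have $r_1s/m\le r_1/\rho-r_0-\gamma$. Apply Lemma 2a with $\mathcal V=\mathcal U$, taking for $\mathcal X$ whichever of $\mathcal Y,\mathcal Z$ has the smaller $\omega$. This gives
$$
B(\mathcal U)\le B(\mathcal Z)+(r_1/\rho-r_0-\gamma)\,\kappa\,\omega(\mathcal U)+O(1).
$$
Add (6), use $\omega(\mathcal Y)\ge\kappa\,\omega(\mathcal U)$ and $\omega(\mathcal Z)\le\omega(\mathcal U)$, and write $T=a+\gamma=\min\{r_0+\delta,1\}$. We find
$$
1-w(\mathcal U)\lesssim a+\frac{B(\mathcal Z)}{\omega(\mathcal Z)}+\kappa\Big(\frac{r_1}\rho-T\Big),
\qquad
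1-w(\mathcal Z)\gtrsim r_1+\frac{B(\mathcal Z)}{\omega(\mathcal Z)} .
$$
The unknown quantity $B(\mathcal Z)$ cancels when we subtract. With $\sigma=r_1+\delta-T\ge0$, we are left with
$$
w(\mathcal Z)-w(\mathcal U)\lesssim\gamma-\sigma+\kappa\,(r_1/\rho-T). \tag{7}
$$
There are three cases.

- If $r_1\le\rho$, then $r_1/\rho\le r_1+\delta$. So $r_1/\rho-T\le\sigma$, and the right side of (7) is at most $\gamma$.
- If $\kappa\le\rho$, note that $T\le1$ gives $r_1/\rho-T\le\sigma/\rho$. Again the right side of (7) is at most $\gamma$.
- If $r_1>\rho$ and $\kappa>\rho$, then $w(\mathcal Z)\lesssim1-r_1<1/2$ and $\omega(\mathcal Z)>\rho\,\omega(\mathcal U)$. Monotonicity of $W$ gives $w(\mathcal U)\gtrsim\rho\,w(\mathcal Z)$. Hence $w(\mathcal Z)-w(\mathcal U)\lesssim\delta\,w(\mathcal Z)\lesssim\gamma$. ∎

### B. Expected regret

The experiments in [1] report expected regret, and for this criterion randomization helps further. We show this for uniform marginals, which are the aim of equal-frequency discretization. For a large set, put $\mu(\mathcal X)=|\mathcal X|/d$ and $\theta(\mathcal X)=\hat H(\mathcal X)/m$.

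> **Algorithm 2: Hedge**
>
> 1. Let $\mathcal A$ maximize $\hat w$ over small sets. Put $v=\hat w(\mathcal A)$ and $\bar v=1-v$.
> 2. Put $D=v-\max_{\mathcal X\text{ large}}\mu(\mathcal X)(1-\theta(\mathcal X))$.
> 3. Let $q$ be the largest number in $[0,\bar v]$ with $qD\le\delta/4$.
> 4. Return $\mathcal I$ with probability $q$, and $\mathcal A$ otherwise.

**Theorem 2.** *If $\rho\ge1/2$ and all marginals are uniform, then the expected regret of Hedge is at most $\delta/4+O(\delta^2+1/d)$.*

*Proof.* Condition on a sample satisfying (1), and hence Lemma 1. The other samples contribute $O(1/d)$ to the expectation. We now have $\omega(\mathcal X)=|\mathcal X|+O(1)$.

For large $\mathcal X$, Lemma 2b with $\mathcal V=\mathcal X$ gives $w(\mathcal X)\gtrsim1-\theta(\mathcal X)$, and monotonicity of $W$ gives $w(\mathcal I)\gtrsim\mu(\mathcal X)w(\mathcal X)$. Put
$$
g=w(\mathcal X^*)-v,\qquad \ell=v-w(\mathcal I).
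$$
Then $\ell\lesssim D$, and the expected regret is $g+q\ell+O(1/d)$. If $\mathcal X^*$ is small or $g\le0$, this is at most $\delta/4+O(1/d)$.

Otherwise write $\mu=\mu(\mathcal X^*)$ and $\theta=\theta(\mathcal X^*)$. Considering a subset of $\mathcal X^*$ of size $m$ shows that $\theta\gtrsim\bar v$. Together with Lemma 1c, this gives
$$
\mu(\bar v-g)\gtrsim\theta\rho\gtrsim\bar v\rho. \tag{8}
$$
In particular $g\lesssim\delta$ and $\theta=\bar v+O(\delta)$. From $\ell\lesssim v-\mu(v+g)$ and (8),
$$
\bar v\ell\lesssim v\bar v-v(\bar v\rho+\mu g)-\bar v\mu g
= v\bar v\delta-\mu g\lesssim v\bar v\delta-g+\delta^2 .
$$
Write $q=x\bar v$ with $x\in(0,1]$, taking $x=1$ if $q=\bar v$. Then
$$
g+q\ell\lesssim(1-x)g+xv\bar v\delta+\delta^2. \tag{9}
$$
If $x=1$ we are done, because $v\bar v\le1/4$. If $x<1$, then $D=\delta/(4x\bar v)$. By (8) and the definition of $D$,
$$
g+D\lesssim\theta(1-\rho/\mu)+(1-\theta)(1-\mu)\le\max\{v,\bar v\}\,\delta+O(\delta^2).
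$$
So the right side of (9) is at most $F\delta+O(\delta^2+1/d)$, where
$$
F=(1-x)\Big(\max\{v,\bar v\}-\frac1{4x\bar v}\Big)+xv\bar v .
$$
If $v\ge\bar v$, the bracket is nonpositive and $F\le1/4$. If $v<\bar v$, put $t=(1-x)/x$ and use $\frac1{4x\bar v}\ge\frac{1+t}4$ to obtain
$$
F-\tfrac14\le x\Big[t\big(\bar v-\tfrac12\big)-\tfrac{t^2}4-\big(\bar v-\tfrac12\big)^2\Big]
=-x\big(\bar v-\tfrac12-\tfrac t2\big)^2\le0. \qquad ∎
$$

## V. Worst-Case Evaluation

We now show that both guarantees are tight and that the existing estimators fall short of them. In this section $\rho$ may again be any number in $[\rho_0,1)$.

### A. Limits for all procedures

For a vector $z$ over $\mathbb Z_S$, let the **orbit** $o_z$ be the uniform distribution on $\{z+t\mathbf 1:t\in\mathbb Z_S\}$. Every mixture of orbits has exactly uniform marginals. A *random orbit* is one with uniformly random $z$.

**Lemma 3.** *Let $p$ be a mixture of independent random orbits on at most $d$ attributes, with fixed weights that are all at most $S^{-k}d^{-4}$. W.h.p., every set $\mathcal X$ with $|\mathcal X|\le k$ satisfies $\max_x p_{\mathcal X}(x)\le(1+1/d)S^{-|\mathcal X|}$, and hence $W(\mathcal X)=O(1/d)$.*

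*Proof.* Each $p_{\mathcal X}(x)$ is a sum of independent terms in $[0,S^{-k}d^{-4}]$ and has mean $S^{-|\mathcal X|}\ge S^{-k}$. By the multiplicative Chernoff bound, it exceeds the stated value with probability at most $\exp(-d^2/3)$. There are at most $(S+1)^d$ pairs $(\mathcal X,x)$. ∎

The next lemma is a moment-matching construction of the type in [4], [8]. We give the details because we must control all subsets and keep the marginals uniform.

**Lemma 4.** *On any block of at most $d$ attributes there are random distributions $p_0,p_1$ with uniform marginals such that*

*a) w.h.p., every set has $w=O(1/d)$ under $p_0$;*

*b) w.h.p., $p_1$ has entropy at most $m+O(\log d)$, and every set of size at most $m/2$ has $W=O(1/d)$ under $p_1$;*

*c) the unconditional laws of $n$ samples from $p_0$ and from $p_1$ are at total variation distance $O(1/d)$.*

*Proof.* Let $\lambda_j=j^2/d^2$ for $0\le j\le d$, and let $\lambda_*=d^{-3}$. Lagrange interpolation gives coefficients $c_j$ such that $P(\lambda_*)=\sum_jc_jP(\lambda_j)$ for all polynomials $P$ of degree at most $d$. They sum to 1, and for $j\ge1$,
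$$
|c_j|=\frac1{dj^2}\prod_{\substack{1\le i\le d\\ i\ne j}}\frac{i^2-1/d}{|i^2-j^2|}
\le\frac1{dj^2}\cdot\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}\le\frac2{dj^2}.
$$
Thus $\sum_{j\ge1}|c_j|\le4/d$ and $c_0>0$.

Let $\nu_0$ put mass $c_j^+$ on each $\lambda_j$. Let $\nu_1$ put mass $(-c_j)^+$ on each $\lambda_j$ and mass 1 on $\lambda_*$. Normalize both by their common total mass, which is at least 1. The resulting probability measures have equal moments up to order $d$. Moreover, $\nu_0(0)\ge1-4/d$, and $\nu_1$ is supported on $[d^{-3},1]$.

For $\nu\in\{\nu_0,\nu_1\}$, build a random measure $\Lambda$ as follows. Start with $2n\nu(0)$ times the uniform distribution. For each positive $\lambda$ in the support of $\nu$, add an independent $\mathrm{Poisson}(2n\nu(\lambda)/\lambda)$ number of independent random orbits, each of mass $\lambda$. The total mass $|\Lambda|$ has mean $2n$ and variance at most $2n$, so w.h.p. it lies in $[3n/2,3n]$. Define $p_0$, respectively $p_1$, as $\Lambda/|\Lambda|$, or as the uniform distribution if $\Lambda=0$.

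a) Under $\nu_0$, the mass of the added orbits has mean and variance at most $8n/d$. W.h.p. they therefore make up a fraction $\pi=O(1/d)$ of $p_0$. Concavity of entropy gives $H(\mathcal X)\ge(1-\pi)|\mathcal X|+\pi$, that is, $w(\mathcal X)\le\pi$.

b) W.h.p., $p_1$ is a mixture of at most $3nd^3$ orbits, each of weight at most $1/n$. The first fact bounds its entropy. The second allows us to apply Lemma 3, conditionally on the weights, with $k=\lfloor m/2\rfloor$.

c) Draw a Poisson process of intensity $\Lambda$ and list its points in random order. Given $\Lambda$, the list is an i.i.d. sample from $\Lambda/|\Lambda|$ of independent Poisson length, and w.h.p. that length is at least $n$. It therefore suffices to compare the laws of the two processes.

Group the points by the added orbit that produced them, and treat points from the uniform part as groups of size one. Unconditionally, the groups are independent, and a group of size $k$ consists of $k$ i.i.d. points from a random orbit. The numbers of groups of sizes $k=1,2,\dots$ are independent Poisson variables with means
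$$
2n\int\frac{\lambda^{k-1}\exp(-\lambda)}{k!}\,\nu(\mathrm d\lambda).
$$
The total variation distance is at most the sum, over $k$, of the absolute differences between these means for $\nu_0$ and $\nu_1$. Expand the exponential. Moments of order at most $d$ cancel, and the others differ by at most 1. The distance is thus at most
$$
2n\sum_{k+i>d}\frac1{k!\,i!}=2n\sum_{j>d}\frac{2^j}{j!}.
$$
This is $O(1/d)$, because $n\le S^d$. ∎

Lemma 4 confirms that every estimator of $w(\mathcal I)$ can be forced to err by about $\delta/2$. To bound regret from below, we add a correlated pair whose score lies halfway between the two possibilities.

**Theorem 3.** *For every procedure, each of the following holds for some distribution with uniform marginals.*

*a) With probability at least $1/2-O(1/d)$, the regret is at least $(1-\rho)/2-O(\log d/d)$. In particular, the expected regret is at least $(1-\rho)/4-O(\log d/d)$.*

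*b) With probability at least $1/2-O(1/d)$, the regret is at least $1-2\sqrt{2\rho}-\rho-O(\log d/d)$.*

*Proof.* a) Let $X_1,X_2$ be uniform with mutual information $\gamma$. Such a pair is obtained by mixing the identical and the independent coupling. Independently, let the other $d-2$ attributes follow $p_0$ or $p_1$. The following two statements hold w.h.p.

- Under $p_0$, the pair has score $\gamma$, while every set of more than $m/2$ attributes has score $O(1/d)$.
- Under $p_1$, the block of $d-2$ attributes has score at least $2\gamma-O(\log d/d)$, while every set of at most $m/2$ attributes has score at most $\gamma+O(1/d)$.

Let $E$ be the event that the output has more than $m/2$ attributes. By Lemma 4c, the probability of $E$ under $p_0$ and that of its complement under $p_1$ sum to at least $1-O(1/d)$. The claim thus holds on average over one of the two random distributions, and hence for some realization of it.

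b) Split the attributes into $k=\lceil\sqrt{2/\rho}\,\rceil$ independent blocks $\mathcal B_1,\dots,\mathcal B_k$ of nearly equal size. In scenario 0, all blocks follow independent copies of $p_0$. In scenario $j\ge1$, block $j$ follows $p_1$ instead. In that scenario, w.h.p., $w(\mathcal B_j)\ge1-k\rho-O(\log d/d)$, and every set satisfies
$$
w(\mathcal X)\lesssim s_j(\mathcal X):=\frac{(|\mathcal X\cap\mathcal B_j|-1)^+}{|\mathcal X|-1}.
$$
Since $\sum_js_j(\mathcal X)\le1$, at least half of the indices have $s_j(\mathcal X)\le2/k$. So for some $j$, the output satisfies $s_j(\hat{\mathcal X})\le2/k$ with probability at least $1/2$ in scenario 0. By Lemma 4c, this probability changes by $O(1/d)$ in scenario $j$. It remains to note that $k\rho+2/k\le2\sqrt{2\rho}+\rho$ and to fix a realization. ∎

**Corollary 1.** *For every fixed $\varepsilon\in(0,1/4]$,*
$$
K^{1-2\varepsilon}/(\log K)^{O(1)}\ \le\ n^*(\varepsilon)\ \le\ O(K^{1-2\varepsilon}).
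$$
*For every fixed $\varepsilon\in(0,1)$, we have $n^*(\varepsilon)\ge K^{\Omega(1)}$.*

*Proof.* Let $C$ be a sufficiently large integer. Apply Theorem 1 with $m=\lceil(1-2\varepsilon)d\rceil+C$, and Theorem 3a with $m=\lfloor(1-2\varepsilon)d-C\log d\rfloor$. For the last claim, apply Theorem 3b with a sufficiently small constant $\rho$. The lower bounds extend to smaller samples because a procedure may ignore rows. ∎

### B. Estimator performance

The estimator $\hat w_0$ of [1] orders a set as $X_1,\dots,X_j$, with prefixes $\mathcal X_i$, and replaces the numerator of $\hat w$ by
$$
\sum_{i=2}^{j}\Big(\hat I(\mathcal X_{i-1};X_i)-E_0\big[\hat I(\mathcal X_{i-1};X_i)\big]\Big). \tag{10}
$$
Here $E_0$ averages over all permutations of the column $X_i$, and the order is chosen to minimize the sum. The relaxations $\hat w_{\bar0}$ and $\hat w_{\bar{\bar0}}$ replace $E_0[\hat I]$ by upper bounds. We need two facts from [1, Prop. 2 and Thm. 1, with the definitions there]. First, $\hat w_{\bar{\bar0}}\le\hat w_{\bar0}\le\hat w_0$. Second, for a pair, all three subtract at most $\log\frac{n+S^2}{n-1}$ from the numerator.

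**Theorem 4.** *Fix $\eta>0$. For each of $\hat w,\hat w_0,\hat w_{\bar0},\hat w_{\bar{\bar0}}$, there is a distribution with uniform marginals under which, w.h.p., every maximizer of the estimator has regret at least $1-\rho-2\eta$.*

*Proof.* We may assume that $\delta>2\eta$, and that the sample satisfies (1) and Lemma 1.

For the plug-in, take a uniform pair with mutual information $\delta-\eta$ and add $d-2$ independent uniform attributes. Since $\hat H(\mathcal I)\le\log n$, we have $\hat w(\mathcal I)\gtrsim\delta$. Small sets have $\hat w\lesssim\delta-\eta$. Every maximizer is therefore large and has true score $O(1/d)$, so its regret is at least $\delta-\eta-o(1)$.

For the corrected estimators, take a uniform pair with mutual information $\eta$. Put $k=m+\lceil\sqrt d\,\rceil$. Independently of the pair, let the other attributes follow an equal-weight mixture of $S^kd^4$ orbits that satisfies the conclusion of Lemma 3. This block has score at least $\delta-o(1)$, while small sets have $w\lesssim\eta$. All three estimators give the pair the value $\eta+o(1)$. It therefore suffices to show that $\hat w_0\le o(1)$ uniformly over large sets.

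A set $\mathcal V$ of at least $k+2$ attributes has all cell probabilities at most $2S^{-k}$. By (1) and (2),
$$
\log n-\hat H(\mathcal V)\le\log(1+2nS^{-k})+n^{-1/3}=o(1/d).
$$
Now order a large set arbitrarily. The $i$th term of (10) equals
$$
E_0\big[\hat H(\mathcal X_{i-1},X_i)\big]-\hat H(\mathcal X_i)\le\log n-\hat H(\mathcal X_{i-1}).
$$
Hence the terms with $i>k+2$ contribute at most $o(1)$ in total. The terms with $m<i\le k+2$ contribute at most 1 each. The terms with $i\le m$ contribute at most $\hat W(\mathcal X_m)=W(\mathcal X_m)+O(1)=O(1)$. So (10) is at most $O(\sqrt d)$, while the normalizer is $\Theta(d)$. ∎

For every fixed $\varepsilon\in(0,1)$, all four estimators therefore need at least $K^{1-\varepsilon-o(1)}$ samples to guarantee regret $\varepsilon$. This is compatible with the experiments in [1], which concern randomly drawn distributions on at most seven attributes.

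## VI. Conclusion

We asked how much regret is unavoidable when searching a sample for the set of highest normalized total correlation. With $K^\rho$ rows and $\rho\ge1/2$, the answer is $(1-\rho)/2$. In expectation and for uniform marginals, it is $(1-\rho)/4$ to first order. The plug-in can lose $1-\rho$ by trusting large sets, and the corrected estimators can lose as much by rejecting them. The improvement comes from the fact that overlapping sets share their hidden entropy, which cancels when their scores are compared.

Our results are asymptotic in the number of attributes, and we have not tested the procedures empirically. Two quantities remain undetermined. One is the exact regret for $\rho<1/2$, where Theorem 3b shows that the linear law must eventually fail. The other is the optimal expected regret for arbitrary marginals, which for $\rho\ge1/2$ we have placed between $(1-\rho)/4$ and $(1-\rho)/2$.
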